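\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[T1]{fontenc}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\den}{den}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{define}{Definition}

\begin{document}

\title{A Superlinear Lower Bound on the Termatiko Distance of Array Matrices over Large Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the smallest failing sets of the interval-passing algorithm (IPA) grow with the column weight $j$ when the measurement matrix is the parity-check matrix of an array code over a prime $q$. The previously known general lower bounds on the termatiko, stopping, and minimum distances of these matrices are linear in $j$. For every $\varepsilon>0$ and all sufficiently large $j$, we prove that the termatiko and stopping distances exceed $j^{3/2-\varepsilon}$ if $q\ge 2^{j^{3/2}}$. The IPA then recovers every nonnegative signal with at most $j^{3/2-\varepsilon}$ nonzero entries. The same guarantee holds for sums along lines of slopes $0,\dots,j-1$ on an integer grid of any size. For the minimum distance and the spark, the bound already holds if $q\ge j^{C}$, where $C$ depends only on $\varepsilon$. The proof rests on a new arithmetic incidence bound, obtained by iterating the determinant method over prime powers. Finally, we construct stopping sets of size $O(j^2\log j)$ for every $q$.
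\end{abstract}

\section{Introduction}

Compressed sensing \cite{can05,don06} recovers a sparse signal from few linear measurements. For a structured binary matrix, the standard way to prove a recovery guarantee is to bound the overlap of two columns. If all columns have weight $j$ and overlap in at most one position, this certifies a sparsity proportional to $j$, and no more. Whether the matrix is in fact better is a question about many columns at once.

The interval-passing algorithm (IPA) \cite{cha10,RDVD12} is a low-complexity decoder for nonnegative signals. Yakimenka and Rosnes \cite{YR16} characterized its failing sets, which they named \emph{termatiko sets}. The smallest size of a nonempty one is the termatiko distance $h_{\min}$. It satisfies $h_{\min}\le s_{\min}\le d_{\min}$, where $s_{\min}$ is the stopping distance and $d_{\min}$ is the minimum distance of the binary code defined by the matrix.

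The infinite family for which \cite{YR16} determines $h_{\min}$ consists of the array matrices $A(q,j)$ of Fan \cite{fan00} with column weight $j=3$. The sequel \cite{YR20} proves $h_{\min}\ge j$ and gives upper bounds for $j\le7$. The minimum and stopping distances have likewise been studied one column weight at a time \cite{mit02,yan03,RAT14}. To our knowledge, no lower bound growing faster than linearly in $j$ was known for any of the three, however large the prime $q$.

In this work, we prove such a bound. Let $\varepsilon>0$, and let $j$ be sufficiently large in terms of $\varepsilon$. For all primes $q\ge2^{j^{3/2}}$, we show that
\[
 j^{3/2-\varepsilon}<h_{\min}\le s_{\min}=O(j^2\log j)
\]
(Theorems~\ref{thm:main} and~\ref{thm:upper}). Thus, on these matrices the worst-case performance of the IPA exceeds the overlap guarantee by a power of $j$. The lower bound also holds for line sums on any finite subset of $\Z^2$, which includes shortened array matrices of polynomial size. For $d_{\min}$ and for the spark (the least number of linearly dependent columns over the reals), it holds for the full matrix as soon as $q\ge j^{C(\varepsilon)}$ (Theorem~\ref{thm:dmin}).

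The columns of $A(q,j)$ are the points of a plane and its rows are the lines of slopes $0,\dots,j-1$, so the question also belongs to discrete tomography, where the linear bound is due to R\'enyi \cite{ren52}. It cannot be improved for arbitrary real directions, because the vertices of a regular $2j$-gon form a stopping set for the directions of its sides. Much larger bounds are known for generic directions \cite{MPS08} and for generic circulant shifts \cite{kas26}, but consecutive slopes are far from generic. Alpers and Larman \cite{AL15} studied the smallest distinct lattice sets with equal line sums in $j$ directions, and a recent preprint \cite{quad26} shows that such sets have $\Omega(j^2)$ points. This is the closest result that we know. Its exponent is larger than ours, but it concerns exact cancellation over the integers, which termatiko sets, stopping sets, and binary codewords need not exhibit.

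Our proof starts from the fact that two integer points joined by a line of integer slope are congruent modulo the difference of their abscissas. We bound the number of such congruences, over all moduli together, by the cost of polynomial interpolation on the points. This builds on the determinant method of Bombieri and Pila \cite{BP89} and Heath-Brown \cite{HB02}, and on its use as a planar sieve by Helfgott and Venkatesh \cite{HV09}. The resulting incidence bound has exponent $3/2$ outside a few exceptional curves, in analogy with the theorem of Guth and Katz on lines in space \cite{GK15}. The exceptional curves that matter turn out to be parabolas, and we show that a small failing set cannot make use of them.

We remark that the exponents $3/2$ and $2$ do not match. Also, our bounds are in terms of the column weight, and we do not claim that array matrices need fewer measurements than expander-based ones.

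\section{Notation and Background}

In this section, we recall the IPA, put its failing sets in a symmetric form, and list the results that we use.

\subsection{Interval Passing and Termatiko Sets}

The Tanner graph of a binary matrix $A$ has a variable node for each column and a measurement node for each row, and $\N(\cdot)$ denotes neighborhoods in it. Given $\bm s=A\bm z$ with $\bm z\ge\bm 0$, the IPA sets $\mu_v=0$ and $M_v=\min_{c\in\N(v)}s_c$, iterates
\begin{align*}
\mu_v&\leftarrow\max\Big\{0,\max_{c\in\N(v)}\Big(s_c-\sum_{v'\in\N(c)\setminus\{v\}}M_{v'}\Big)\Big\},\\
M_v&\leftarrow\min_{c\in\N(v)}\Big(s_c-\sum_{v'\in\N(c)\setminus\{v\}}\mu_{v'}\Big),
\end{align*}
and outputs $\bm\mu$. By induction, $\mu_v\le z_v\le M_v$, and neither bound ever becomes worse.

A set $T$ of variable nodes is a \emph{stopping set} if every node in $\N(T)$ has at least two neighbors in $T$. It is a \emph{termatiko set} if the IPA outputs $\bm 0$ when $\bm z$ is the indicator vector of $T$.

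\begin{define}
Two finite sets $T\ne\varnothing$ and $W$ of variable nodes form a \emph{blocking pair} $(T,W)$ if
\begin{itemize}
\item for all $t\in T$, each $c\in\N(t)$ has a neighbor in $W\setminus\{t\}$;
\item for all $w\in W$, each $c\in\N(w)$ has a neighbor in $T\setminus\{w\}$.
\end{itemize}
\end{define}
The two sets may overlap. A nonempty stopping set $T$ gives the pair $(T,T)$. The next lemma restates what we need from \cite{YR16}.

\begin{lemma}\label{lem:pair}
Every nonempty termatiko set $T$ belongs to a blocking pair $(T,W)$. If the IPA does not recover $\bm z$ in finitely many iterations, then there is a blocking pair $(T,W)$ with $T$ contained in the support of $\bm z$.
\end{lemma}
\begin{IEEEproof}
Let $S=\{v\notin T:\N(v)\subseteq\N(T)\}$. Let $T^*$ consist of those $t\in T$ for which each $c\in\N(t)$ has at least two neighbors in $T$. By \cite[Thm.~1]{YR16}, $T$ is a termatiko set if and only if each $c\in\N(T)$ has a neighbor in $S$ or two neighbors in $T^*$. So we can take $W=S\cup T^*$.

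For the second claim, let $T$ and $W$ consist of the nodes whose lower and upper bounds, respectively, never become exact. Then $T$ is a nonempty subset of the support. If either condition of the definition failed, the corresponding update would eventually be exact.
\end{IEEEproof}

\subsection{Array Matrices}

Let $q\ge j$ be an odd prime. A \emph{measurement line} is a line $y=ix+c$ with slope $i\in\{0,\dots,j-1\}$. The $jq\times q^2$ array matrix $A(q,j)$ is the incidence matrix of the measurement lines and the points of $\F_q^2$. For a finite set $V\subset\Z^2$, we let $A(V,j)$ be the incidence matrix of $V$ and the measurement lines that meet it. If $V=\{0,\dots,L-1\}^2$ and $q>jL$, this is a submatrix of $A(q,j)$.

Two distinct points on a common measurement line are \emph{adjacent}. Translations and dilations preserve adjacency. A \emph{parabola} always means a curve $y=\alpha x^2+\beta x+\gamma$ with $\alpha\neq0$.

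Throughout, we fix $0<\varepsilon<1/2$ and put
\[
 \eta=\varepsilon/10,\qquad K=j^{1/2+\eta},\qquad R=j^{1-\eta}.
\]
We assume that $j$ is sufficiently large. Terms $O(1)$ and $o(1)$ refer to $j\to\infty$ and may depend on $\varepsilon$, but not on $q$. An integer is \emph{small} if its absolute value is at most $j^{O(1)}$, and a point is small if its coordinates are small integers. In a lemma that assumes smallness, the estimates may depend on the assumed exponent.

\subsection{Tools}

A \emph{curve} of degree $e$ is the zero set of a polynomial in $\Q[x,y]$ of degree $e$. It is irreducible if the polynomial is irreducible over $\Q$. Besides B\'ezout's theorem, we use the following facts.
\begin{enumerate}
\item[(a)] A positive integer $d\le H$ has $\tau(d)\le H^{o(1)}$ divisors and $\omega(d)=o(\log H)$ distinct prime factors, as $H\to\infty$.
\item[(b)] (Bombieri and Pila \cite{BP89}.) An irreducible curve of fixed degree $e\ge2$ has at most $H^{1/e+o(1)}$ integer points in $[-H,H]^2$, uniformly in its coefficients.
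\item[(c)] (Binyamini, Cluckers, and Novikov \cite{BCN24}.) There are absolute constants $c_0$ and $\kappa$ such that, for $H\geq3$, an irreducible curve of any degree $e$ has at most $c_0e^2H^{2/e}(\log H)^\kappa$ integer points in $[-H,H]^2$.
\item[(d)] (Szemer\'edi and Trotter \cite{ST83}.) Given $L$ lines in the real plane and $j\ge2$, the number of points on at least $j$ of them is $O(L^2/j^3+L/j)$.
\end{enumerate}
An irreducible curve that splits over $\overline\Q$ has at most $e^2$ rational points, so (b) and (c) cover this case as well.

\section{Integer Points Joined by Integer Slopes}

In this section, we prove the incidence bound. We first count congruences in terms of an interpolation cost, and then estimate that cost after removing some curves.

\subsection{Counting Congruences}

For a finite set $Z\subset\Q^2$, let $r_t(Z)$ be the dimension of the space of functions on $Z$ given by polynomials of degree at most $t$. Let $\varphi(Z)$ be the least sum of the degrees of $|Z|$ monomials that are linearly independent on $Z$. Choosing the monomials greedily by degree gives
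\[
 \varphi(Z)=\sum_{t\ge0}\big(|Z|-r_t(Z)\big).
\]
Hence $\varphi$ is invariant under translations and dilations, and $\varphi(Z)\ge|Z|-1$. For $Z\subset\Z^2$, let $\varphi_d(Z)$ be the sum of $\varphi(Y)$ over the classes $Y$ of $Z$ modulo $d\Z^2$.

\begin{lemma}\label{lem:sieve}
Uniformly for $Z\subseteq\Z^2\cap[-H,H]^2$, as $H\to\infty$,
\[
 \sum_{d\ge1}\varphi_d(Z)\le H^{o(1)}\varphi(Z).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Delta\neq0$ be the determinant obtained by evaluating an optimal set of monomials on $Z$, with one row for each point. For $H\ge3$ we have $|Z|\le9H^2$, so
\[
 |\Delta|\le|Z|!\,H^{\varphi(Z)}\le|Z|^{|Z|-1}H^{\varphi(Z)}\le H^{5\varphi(Z)}.
\]

We claim that $d^{\varphi_d(Z)}$ divides $\Delta$. Consider a minor whose rows form one class $Y$, and write the points of $Y$ as $(x_0+dx',y_0+dy')$. Each column is an integer combination of the columns $d^{\deg f}f(x',y')$, where $f$ ranges over monomials. Expand the minor by multilinearity. A nonzero term uses independent monomials, so it is divisible by $d^{\varphi(Y)}$. Laplace expansion along the classes proves the claim.

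For a prime $p$, the exponent of $p$ in $\Delta$ is therefore at least $\nu\varphi_{p^\nu}(Z)$ for every $\nu\ge1$. Since $\sum_\nu\nu^{-2}<2$,
\begin{equation}\label{eq:onestep}
 \sum_{p}\sum_{\nu\ge1}\frac{\ln p}{\nu}\,\varphi_{p^\nu}(Z)\le2\ln|\Delta|\le10\,\varphi(Z)\ln H.
\end{equation}
This inequality also holds, with the same $H$, for each class of $Z$. Apply it $w$ times in succession, keeping only the terms in which the primes are distinct. Every $d$ with $\omega(d)=w$ then arises in $w!$ orders, and we obtain
\[
 \sum_{\omega(d)=w}\varphi_d(Z)\prod_{p^\nu\|d}\frac{\ln p}{\nu}\le\frac{(10\ln H)^w}{w!}\,\varphi(Z).
\]
Only $d\le2H$ contribute, because singletons have $\varphi=0$. By (a), the product is at least $(\ln2)/\tau(d)\ge H^{-o(1)}$, and $w=o(\ln H)$. For such $w\ge1$, the factor on the right is at most $(30\ln H/w)^w=H^{o(1)}$. Summing over $w$ completes the proof.
\end{IEEEproof}

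\subsection{Spread Sets}

We call $Z$ \emph{$k$-spread} if, for every $e$, each curve of degree $e$ contains at most $ke$ of its points. Sharper forms of the next lemma are classical \cite{EP90}, but this one has a short proof.

\begin{lemma}\label{lem:spread}
If $Z$ is $k$-spread and $1\le|Z|\le k^2/8$, then $\varphi(Z)=O(k|Z|\log k)$.
\end{lemma}
\begin{IEEEproof}
Let $Y\subseteq Z$ with $|Y|>k$, and put $t=\lceil|Y|/k\rceil$. Then $t\le k/4$ and $t^2\le|Y|/2$. We claim that
\begin{equation}\label{eq:rank}
 r_t(Y)\ge t|Y|/(4k).
\end{equation}
If no nonzero polynomial of degree at most $t$ vanishes on $Y$, then $r_t(Y)=\binom{t+2}{2}$ and \eqref{eq:rank} holds. Otherwise, let $F$, of degree $e$, be the greatest common divisor of all such polynomials. Their quotients by $F$ have at most $t^2$ common zeros, by B\'ezout's theorem. Hence $ke\ge|Y|-t^2\ge|Y|/2$. Moreover, $r_t(Y)\ge\binom{t+2}{2}-\binom{t-e+2}{2}\ge et/2$, which gives \eqref{eq:rank}.

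Starting from $Y=Z$, repeatedly remove a subset $Y'$ with $|Y'|=r_t(Y')=r_t(Y)$. Once at most $k$ points remain, treat each as a part with $t=0$. By \eqref{eq:rank}, this partitions $Z$ into parts $Y_l$ with $r_{t_l}(Y_l)=|Y_l|$ and
\[
 D=\sum_l(t_l+1)=O(k\log k).
\]

Fix $p\in Z$. For each $l$, some polynomial of degree at most $t_l+1$ vanishes on $Y_l\setminus\{p\}$ but not at $p$. Indeed, for $b\in Y_l$ let $f_b$, of degree at most $t_l$, equal $1$ at $b$ and $0$ elsewhere on $Y_l$. If $p\in Y_l$, take $f_p$. If $p\notin Y_l$ and $f_b(p)\ne0$ for some $b$, multiply $f_b$ by a linear polynomial vanishing at $b$ but not at $p$. Otherwise, take $1-\sum_bf_b$. The product over $l$ vanishes on $Z\setminus\{p\}$ but not at $p$. Thus $r_D(Z)=|Z|$, and $\varphi(Z)\le D|Z|$.
\end{IEEEproof}

We call a curve \emph{simple} if it is defined by an irreducible polynomial of degree $O(1)$ with small integer coefficients.

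\begin{lemma}\label{lem:peel}
Any set of at most $j$ small points can be partitioned into a $K$-spread set and at most $\sqrt j$ further parts, each of which has more than $K$ points and lies on a simple curve.
\end{lemma}
\begin{IEEEproof}
While some irreducible curve of degree $e$ contains more than $Ke$ of the remaining points, remove these points as one part. There are at most $j/K$ parts, and what is left is $K$-spread. Each curve used has $e<j/K$, so $K/e>j^{2\eta}$. By (c), with $H=j^{O(1)}$, we get $H^{2/e}\ge j^{2\eta-o(1)}$, and hence $e=O(1)$. The curve has more than $e^2$ small points, which determine its polynomial up to a scalar by B\'ezout's theorem. Cramer's rule then gives small coefficients.
\end{IEEEproof}

\subsection{The Incidence Bound}

Two points with distinct abscissas are \emph{joined} if the line through them has integer slope.

\begin{lemma}\label{lem:offcurve}
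Let $\Gamma$ be a simple curve other than a vertical line. A small point $p\notin\Gamma$ is joined to at most $j^{o(1)}$ integer points of $\Gamma$.
\end{lemma}
\begin{IEEEproof}
Let $F$ define $\Gamma$. If $p+\lambda(1,i)\in\Gamma$ with $\lambda,i\in\Z$, then $\lambda$ divides the small nonzero integer $F(p)$. Each $\lambda$ gives at most $\deg F$ points, and (a) applies.
\end{IEEEproof}

\begin{lemma}\label{lem:incidence}
Let $U$ and $B$ each consist of at most $n\le j$ small points. Suppose that $U$ is $K$-spread and has distinct abscissas. Then at most $nKj^{o(1)}$ pairs $(a,b)\in U\times B$ are joined.
\end{lemma}
\begin{IEEEproof}
Partition $B$ by Lemma~\ref{lem:peel}, and let $B_0$ be the spread part. The set $Z=U\cup B_0$ is $2K$-spread. If $a\in U$ is joined to $b\in B_0$, then $a\equiv b$ modulo $d=|x_a-x_b|$. Given $b$ and $d$, there are at most two choices of $a$. Given $d$, at most $2\varphi_d(Z)$ points lie in classes of size at least two. By Lemmas~\ref{lem:sieve} and~\ref{lem:spread}, the number of these pairs is at most $4\sum_d\varphi_d(Z)\le nKj^{o(1)}$.

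Next, consider the parts whose curve $\Gamma$ is not a vertical line. Each such $\Gamma$ has $O(K)$ points of $U$, so there are $O(nK)$ pairs with $a\in\Gamma$ in total. By Lemma~\ref{lem:offcurve}, there are at most $nj^{1/2+o(1)}$ pairs with $a\notin\Gamma$.

Finally, consider a part with $u$ points on a vertical line, and let $a$ be joined to $u_a$ of them. If $a$ is joined to two of them, $b$ and $b'$, then $x_a-x_b$ divides $y_b-y_{b'}$. Hence $\sum_au_a(u_a-1)\le u^2j^{o(1)}$, and the Cauchy--Schwarz inequality gives $\sum_au_a\le n+u\sqrt n\,j^{o(1)}$. These parts contribute at most $nj^{1/2+o(1)}$ pairs in total.
\end{IEEEproof}

\section{Covering Measurement Lines}

In this section, we bound the number of points needed to meet all measurement lines through points with distinct abscissas. Parabolas must be excluded, since the $j^2$ lines through the points $(z,z^2)$, $j\le z<2j$, are covered by fewer than $2j$ other points of $y=x^2$.

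\begin{define}
A point $a\in\F_q^2$ is \emph{parabolic} for $T\subseteq\F_q^2$ if some parabola through $a$ contains at least $R$ points of $T$ adjacent to $a$.
\end{define}

\begin{proposition}\label{prop:cover}
There is a constant $C=C(\varepsilon)\ge5$ with the following property. Let $q\ge j^C$, and let $U\subset\F_q^2$ consist of $\lfloor j/2\rfloor$ points with distinct abscissas, none of them parabolic for $T$. If every measurement line through every $a\in U$ meets $T\setminus\{a\}$, then $|T|>j^{3/2-\varepsilon}$.
\end{proposition}
\begin{IEEEproof}
Suppose that $|T|\le j^{3/2-\varepsilon}$, and put $\delta=\eta/3$. At least $j/2$ measurement lines through each $a\in U$ contain no other point of $U$. On each of them, choose one point of $T\setminus\{a\}$ and connect it to $a$ by an edge. This gives a bipartite graph with at least $j^2/5$ edges, in which the edges at any vertex have distinct slopes. In this proof, neighbors and degrees of points refer to this graph or its current subgraph, and $E(\cdot,\cdot)$ counts edges.

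\smallskip\noindent\emph{Step 1: A subgraph generated by two points.}

Put $r=j^{1/2+\varepsilon}/16$. Repeatedly delete vertices of $U$ of degree below $j/8$ and vertices of the other side of degree below $r$. At most $j^2/8$ edges are lost, so a nonempty graph remains.

Fix a remaining $a_0\in U$. Counting paths of length two gives $a_1\ne a_0$ that has at least $(r-1)/4$ common neighbors with $a_0$. Put $U_0=\{a_0,a_1\}$. Let $B_t$ consist of the vertices with at least two neighbors in $U_t$, and $U_{t+1}$ of those with at least two neighbors in $B_t$. Both sequences are increasing. Since $r|B_t|\ge r(r-1)/4\ge j$,
\[
 E(U_{t+1},B_t)\ge r|B_t|-|U|\ge r|B_t|/2.
\]
In particular, $|U_t|\ge r/2$ for $t\ge1$, and therefore
\[
 E(U_t,B_t)\ge j|U_t|/8-|T|\ge j|U_t|/16.
\]
Choose $1\le t\le\lceil1/\delta\rceil$ with $|U_{t+1}|\le j^\delta|U_t|$, and rename $U_{t+1}$ and $B_t$ as $U$ and $B$. Then
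\begin{equation}\label{eq:dense}
 E(U,B)\ge\max\{j^{1-\delta}|U|/16,\ r|B|/2\}.
\end{equation}

\noindent\emph{Step 2: A rational model.}

Translate $a_0$ to the origin and write $a_1=(\xi,\zeta)$. Every point of $U\cup B$ is obtained from $a_0$ and $a_1$ in $O(1)$ rounds of intersecting two measurement lines of distinct slopes through earlier points. Hence each coordinate has an expression $(u\xi+v\zeta)/w$, where $u,v,w$ are small integers and $w$ is a product of nonzero differences of slopes. Fix one such expression for each coordinate.

Call a homogeneous linear equation \emph{short} if it involves the coordinates of at most three points and has integer coefficients of absolute value at most $j$. After clearing denominators, it reads $u\xi+v\zeta=0$ with $|u|,|v|\le M$, for a small integer $M$. Choose $C$ so that $q>2M^2$.

Suppose that some nonzero pair $(u,v)$ in this range satisfies $u\xi+v\zeta=0$ in $\F_q$. Another pair $(u',v')$ in the range does so exactly when $uv'-u'v$ vanishes modulo $q$, that is, exactly when it vanishes in $\Z$. In this case, substitute the integers $(v,-u)$ for $(\xi,\zeta)$. If there is no such pair, substitute $(1,M+1)$. Either way, we obtain rational points, with small numerators and denominators, that satisfy exactly the same short equations as the original points.

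This preserves distinctness of points and of abscissas, as well as all edges and their slopes. Furthermore, over either field, neighbors $b_i=a+\lambda_i(1,i)$ of $a$ lie on a parabola through $a$ if and only if $\lambda_i$ is a nonconstant affine function of $i$. This says that their abscissas are distinct and satisfy the short equations
\[
 (i'-i'')x_{b_i}+(i''-i)x_{b_{i'}}+(i-i')x_{b_{i''}}=0.
\]
From now on we work in the rational model. There, too, no $a\in U$ has $R$ or more neighbors on a parabola through $a$.

\smallskip\noindent\emph{Step 3: Clearing denominators.}

Let $\den(p)$ be the least common denominator of the coordinates of $p$. Write $a\in U$ as $(X/\beta,Y/\beta)$ with $\beta=\den(a)$. For an edge $ab$ of slope $i$, put $m=\gcd(\beta,Y-iX)$. The intercept $y_a-ix_a=y_b-ix_b$ has denominator $\beta/m$, so $\beta/m$ divides $\den(b)$.

Since $\gcd(X,Y,\beta)=1$, we have $\gcd(m,X)=1$. Thus, for fixed $a$ and $m$, the slope $i$ is determined modulo $m$. At most $\tau(\beta)(j^{1-2\delta}+1)$ edges at $a$ therefore have $m>j^{2\delta}$. Delete all these edges. By \eqref{eq:dense}, at least half of the edges remain.

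Group the remaining edges by $\beta$. Each $a$ occurs in at most one group, and each $b$ in at most $j^{2\delta}\tau(\den(b))\le j^{2\delta+o(1)}$ groups. Put $\rho=j^{1/2+\varepsilon-3\delta}=j^{1/2+9\eta}$. By \eqref{eq:dense} and averaging, some group, with vertex sets $U'$ and $B'$, has more than $j^{1-2\delta}|U'|+\rho|B'|$ edges. Deleting vertices of low degree as in Step~1 leaves a nonempty graph with degrees at least $j^{1-2\delta}$ and $\rho$ on the two sides. Call its sides $U$ and $B$ again, and dilate by $\beta$. Now $U$ consists of small integer points, and
\begin{equation}\label{eq:final}
 E(U,B)\ge j^{1-2\delta}|U|,\qquad|B|\le j|U|/\rho.
\end{equation}
For each edge at $b\in B$, the intercept $y_b-ix_b$ is an integer. The slopes at $b$ are therefore congruent modulo $\den(b)$, which gives $\den(b)\le2j/\rho$.

\smallskip\noindent\emph{Step 4: Counting the edges.}

Partition $U$ by Lemma~\ref{lem:peel} into a spread part and parts $U_\Gamma$ on simple curves $\Gamma$. None of these curves is a vertical line. There are three kinds of edges.

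First, consider the edges at the spread part. Split $B$ into sets of at most $|U|$ points having the same denominator. By Step~3, at most $3j/\rho$ sets are needed. For each of them, dilate by its denominator and apply Lemma~\ref{lem:incidence}. The total is at most
\[
 (3j/\rho)\,|U|Kj^{o(1)}=j^{1-8\eta+o(1)}|U|.
\]

Second, consider the edges $ab$ with $a\in U_\Gamma$ and $b\notin\Gamma$. By Lemma~\ref{lem:offcurve}, applied after dilating by $\den(b)$, their number is at most $j^{1/2+o(1)}|B|\le j^{1-9\eta+o(1)}|U|$.

Third, consider the edges $ab$ with $a\in U_\Gamma$ and $b\in\Gamma$. We claim that fewer than $\sqrt j$ points of $U_\Gamma$ have $R$ or more neighbors on $\Gamma$. Suppose otherwise. Then $\Gamma$ is not a line. Since $R\sqrt j\ge2|T|\ge2|B|$, the Cauchy--Schwarz inequality gives two such points $a,a'$ with at least $R^2/(2|B|)\ge j^{1/2+8\eta}/2$ common neighbors on $\Gamma$.

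A common neighbor $(x,y)$ is determined by its two slopes $i\ne i'$ through
\[
 x=\frac{y_{a'}-y_a+ix_a-i'x_{a'}}{i-i'},\qquad y=y_a+i(x-x_a).
\]
This map is birational. Substituting it into the equation of $\Gamma$ therefore places the pairs $(i,i')\in\{0,\dots,j-1\}^2$ on a curve of degree $O(1)$. By (b), its nonlinear components contain at most $j^{1/2+o(1)}$ of them. So at least $\sqrt j$ of them lie on one line $ui+vi'=w$, and the corresponding points of $\Gamma$ satisfy
\begin{multline*}
 u(y-y_a)(x-x_{a'})+v(y-y_{a'})(x-x_a)\\=w(x-x_a)(x-x_{a'}).
\end{multline*}
This has the form $\ell(x)y=g(x)$ with $\deg\ell\le1$ and $\deg g\le2$, and $\ell\ne0$ because $x_a\ne x_{a'}$. By B\'ezout's theorem, and since $\Gamma$ is not a line, it is the irreducible equation of $\Gamma$. We may scale it to have small integer coefficients.

If $\ell$ is constant, then $\Gamma$ is a parabola, contrary to Step~2. Otherwise, at every integer point of $\Gamma$, the value $\ell(x)$ divides the resultant of $\ell$ and $g$, which is small and nonzero. Then $|U_\Gamma|\le j^{o(1)}$, contrary to $|U_\Gamma|>K$. This proves the claim.

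Each part $U_\Gamma$ thus has at most $R|U_\Gamma|+j^{3/2}\le2R|U_\Gamma|$ edges of the third kind. Altogether, $E(U,B)\le3j^{1-\eta}|U|$. Since $2\delta<\eta$, this contradicts \eqref{eq:final}.
\end{IEEEproof}

\section{Failing Sets of Array Matrices}

In this section, we show that a parabolic point forces a blocking pair to be large, and then deduce the lower bounds.

\subsection{Parabolic Points}

A translation and a dilation take any parabola to $y=x^2$. We write $\Pi$ for this curve and $\pi(z)=(z,z^2)$. The chord through $\pi(z)$ and $\pi(z')$ has slope $z+z'$. The next lemma is a weak form of a bound of Cilleruelo and Garaev on modular hyperbolas \cite{CG11}.

\begin{lemma}\label{lem:hyperbola}
Let $q\ge j^5$ and $z_0\in\F_q$. A point outside $\Pi$ is adjacent to at most $j^{o(1)}$ of the points $\pi(z_0+u)$, $u=0,\dots,j$.
\end{lemma}
\begin{IEEEproof}
If $(x,y)\notin\Pi$ is adjacent to $\pi(z)$ with slope $i$, then $(z-x)(z+x-i)=y-x^2\ne0$. With $z=z_0+u$ and $v=u-i$, this reads $(u+\alpha)(v+\beta)=\gamma$ for fixed $\alpha,\beta,\gamma\in\F_q$ with $\gamma\ne0$, where $|u|,|v|\le j$.

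We may assume that there are three solutions. They are not collinear in $\F_q^2$. By Cramer's rule, a nonzero multiple of the equation is $c_1uv+c_2u+c_3v+c_4=0$, with integers $c_1=O(j^2)$, $c_2,c_3=O(j^3)$, and $c_4=O(j^4)$. Since $q\ge j^5$, all solutions satisfy this equation over $\Z$. Hence $(c_1u+c_3)(c_1v+c_2)=c_2c_3-c_1c_4$. The right-hand side is congruent to $c_1^2\gamma$, so it is nonzero, and (a) applies.
\end{IEEEproof}

\begin{lemma}\label{lem:parabolic}
Let $q\ge j^5$, and let $(T,W)$ be a blocking pair of $A(q,j)$ with $|T|\le j^{3/2}$. If some point of $W$ is parabolic for $T$, then $|W|\ge j^{2-3\eta}$.
\end{lemma}
\begin{IEEEproof}
We may assume that the parabola is $\Pi$. Let $Z$ be the set of those $z$ for which $\pi(z)$ lies in $W$ and is adjacent to at least $R$ points of $T\cap\Pi$. Then $0<|Z|\le j|T|<q/j$. So there is $z\in Z$ such that none of $z+1,\dots,z+j$ belongs to $Z$.

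If $1\le u\le j$ and $\pi(z+u)\in W$, then this point is adjacent to at least $j-R\ge j/2$ points of $T\setminus\Pi$. By Lemma~\ref{lem:hyperbola}, there are at most $|T|j^{-1+o(1)}\le j^{1/2+o(1)}$ such values of $u$.

Choose a set $I$ of $\lceil R\rceil$ slopes $i$ with $\pi(i-z)\in T$. For $i<i'$ in $I$, the line of slope $i'$ through $\pi(i-z)$ contains a different point that belongs to $W$. If this point is on $\Pi$, it equals $\pi(z+i'-i)$, which happens for at most $|I|j^{1/2+o(1)}$ pairs $(i,i')$. Hence there are at least $R^2/4$ adjacencies between $\{\pi(i-z):i\in I\}$ and $W\setminus\Pi$. Lemma~\ref{lem:hyperbola} now gives $|W|\ge R^2j^{-o(1)}\ge j^{2-3\eta}$.
\end{IEEEproof}

\subsection{Termatiko Distance}

\begin{thm}\label{thm:main}
For every $\varepsilon>0$ there is $j_0$ such that the following holds for $j\ge j_0$. Let $A=A(q,j)$ for a prime $q\ge2^{j^{3/2}}$, or let $A=A(V,j)$ for any finite $V\subset\Z^2$. Then every nonempty termatiko set of $A$, and in particular every nonempty stopping set, has more than $j^{3/2-\varepsilon}$ elements. The IPA recovers every nonnegative signal with at most $j^{3/2-\varepsilon}$ nonzero entries.
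\end{thm}
\begin{IEEEproof}
We may assume that $\varepsilon<1/2$. By Lemma~\ref{lem:pair}, it suffices to exclude a blocking pair $(T,W)$ with $|T|\le j^{3/2-\varepsilon}$.

We first lift a pair in $\F_q^2$ to $\Z^2$ by the usual rectification argument (cf.\ \cite{BLR98}). Since $(4j)^{2|T|}<q$, the pigeonhole principle gives a nonzero dilation after which all coordinates of points of $T$ have representatives of absolute value at most $q/(4j)$. A point $(x,y)\in W$ shares its lines of slopes $0$ and $1$ with points of $T$, so it has a representative with $|y|\le q/(4j)$ and $|x|\le3q/(4j)$. For $t\in T$, $w\in W$, and $0\le i<j$, it follows that
\[
 |(y_t-y_w)-i(x_t-x_w)|<q.
\]
All adjacencies between $T$ and $W$ thus hold over $\Z$. So in both cases we have a blocking pair in $\Z^2$.

Each point of $W$ lies on $j$ of the at most $j|T|$ measurement lines that meet $T$. By (d),
\[
 |W|=O(|T|^2/j+|T|)=o(j^{2-3\eta}).
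\]

Next, we use supporting lines, as in \cite{ren52,AL15}. For each slope $i$, let $P_i$ be the set of points of $T\cup W$ that maximize $y-ix$. By the blocking property, $P_i$ has at least two points, and one of them, say $w_i$, belongs to $W$. Adding the two maximality inequalities shows that $x_p\ge x_{p'}$ for all $p\in P_i$ and $p'\in P_{i+1}$. Since $P_{i+1}$ has two distinct abscissas, $x_{w_i}>x_{w_{i+2}}$. So $W$ has at least $j/2$ distinct abscissas.

Finally, reduce the pair modulo a prime $q'\ge j^C$ that is large enough to keep distinct coordinates distinct. By Lemma~\ref{lem:parabolic}, no point of $W$ is parabolic for $T$. Proposition~\ref{prop:cover}, applied to a subset of $W$, gives $|T|>j^{3/2-\varepsilon}$, a contradiction.
\end{IEEEproof}

\subsection{Minimum Distance and Spark}

For vectors in the kernel, the lift to $\Z^2$ can be replaced by the Vandermonde argument of Blaum and Roth \cite{BR93}.

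\begin{thm}\label{thm:dmin}
For every $\varepsilon>0$ there are $C$ and $j_0$ such that the following holds for $j\ge j_0$ and all primes $q\ge j^C$. Over any field of characteristic different from $q$, every nonzero vector in the kernel of $A(q,j)$ has more than $j^{3/2-\varepsilon}$ nonzero entries. In particular, $d_{\min}$ and the spark exceed $j^{3/2-\varepsilon}$.
\end{thm}
\begin{IEEEproof}
Again let $\varepsilon<1/2$. Let $f$ be such a vector, and suppose that its support $T$ has at most $j^{3/2-\varepsilon}$ points. Then $(T,T)$ is a blocking pair, and by Lemma~\ref{lem:parabolic} no point of $T$ is parabolic for $T$. By Proposition~\ref{prop:cover}, $T$ has fewer than $j$ distinct abscissas.

Let $\theta\ne1$ be a $q$-th root of unity in an algebraic closure of the field. Since all line sums of $f$ vanish,
\[
 \sum_x\theta^{-ix}\sum_yf(x,y)\theta^y=0,\qquad 0\le i<j.
\]
This is a Vandermonde system in fewer than $j$ unknowns, so each inner sum is zero. As this holds for every $\theta\neq1$, the function $f$ is constant on each vertical line. Hence $|T|\ge q$, a contradiction.
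\end{IEEEproof}

\section{Construction of Small-Size Stopping Sets}

The subset sums of the vectors $(1,i)$ form a stopping set with $O(j^3)$ points. This is the classical projected cube (see \cite{AL15}). In this section, we thin it out.

\begin{thm}\label{thm:upper}
Uniformly over all odd primes $q\ge j$, the matrix $A(q,j)$ has $h_{\min}\le s_{\min}=O(j^2\log j)$.
\end{thm}
\begin{IEEEproof}
If $q\le j^2$, take two full vertical lines. Otherwise, put $g_1=y-x(x-1)/2$ and $g_2=x(j-x)-g_1$, and let
\[
 \Omega=\{(x,y)\in\Z^2:g_1\ge0,\ g_2\ge0\}.
\]
This is the set of subset sums of $(1,0),\dots,(1,j-1)$, and it embeds in $\F_q^2$. Adding or removing the summand $(1,i)$ shows that each measurement line meeting $\Omega$ meets it at least twice.

For $p=(x,y)\in\Omega$, put $g=\min\{g_1,g_2\}$ and
\[
 m(p)=\min\{\sqrt g,\ x(j-x)/(4j)\}.
\]
Along $p+t(1,i)$, each of $g_1$ and $g_2$ changes by an amount $\alpha t-t^2/2$ with $|\alpha|\le j$. Choose the sign of $t$ so that the linear term of the smaller one is nonnegative. The larger one is at least $x(j-x)/2$ at $p$, so both remain nonnegative for $|t|\le m(p)$. Every measurement line through $p$ therefore has at least $m^*(p)=\max\{1,m(p)\}$ points in $\Omega$.

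For fixed $x$, there are $x(j-x)+1$ points in $\Omega$, and each value $g\le j^2$ occurs at most twice. The sum of $1/m^*(p)$ over these points is thus $O(j)$, and the sum over $\Omega$ is $O(j^2)$.

Keep each $p$ independently with probability $\min\{1,20\ln j/m^*(p)\}$. The expected number of points kept is $O(j^2\log j)$. On each of the $O(j^4)$ measurement lines meeting $\Omega$, either all points are kept, or the expected number kept is at least $20\ln j$. By the Chernoff bound, fewer than two are kept with probability $O(j^{-5})$. The union bound and Markov's inequality give a nonempty stopping set of the stated size.
\end{IEEEproof}

\section{Conclusion}

For large column weight $j$ and primes $q\ge2^{j^{3/2}}$, we have placed the termatiko and stopping distances of array matrices between $j^{3/2-o(1)}$ and $O(j^2\log j)$. For each fixed $\varepsilon>0$, the minimum distance and the spark exceed $j^{3/2-\varepsilon}$ already for primes of polynomial size. Two questions remain open. The first is whether the true exponent of the termatiko distance is $2$. The second is whether Theorem~\ref{thm:main} holds for the full array matrix with $q$ polynomial in $j$. The larger prime was needed only to lift a blocking pair to the integers.

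\end{document}
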